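# Adaptive Cluster Thresholding with All-resolutions Inference in Linear Time after Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

All-resolutions Inference (ARI) attaches a simultaneous lower confidence bound for the true discovery proportion (TDP) to every set of voxels. Adaptive cluster thresholding asks for the maximal supra-threshold clusters whose bound reaches a chosen level. For a sparse graph on $m$ voxels, the algorithm of Chen et al. (2022) prepares for such queries in $\Theta(m\log m)$ worst-case time, even when the $p$-values are already sorted. It answers a query in time proportional to the number of voxels returned. We improve both bounds. For any graph with edge set $E$ and sorted $p$-values, we give a deterministic word-RAM algorithm that prepares in $O(m+|E|)$ time and $O(m)$ working space. A query whose answer consists of $k$ clusters then takes $O(1+k)$ time, each cluster being returned as a segment of a fixed array. The main ingredient is a data structure that maintains the ARI bound under arbitrary unions of disjoint sets in linear total time. We also prove a sharp inequality for optimal path covers that Chen et al. suggested on numerical evidence.

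**Keywords:** true discovery proportion, cluster inference, closed testing, disjoint-set union, output-sensitive algorithm

## 1 Introduction

A significant cluster in a brain image is only guaranteed to contain some signal, which says little when the cluster is large (Woo et al., 2014). All-resolutions Inference (ARI; Rosenblatt et al., 2018) strengthens this statement to a lower confidence bound on the fraction of active voxels, the true discovery proportion (TDP). The bounds hold for all voxel sets at once, so the sets may be selected after looking at the data.

Chen et al. (2022) used this freedom to let the desired TDP determine the clusters. They arrange all supra-threshold clusters of an image with $m$ voxels in a forest, cover the forest by paths, and run an algorithm of Meijer (2015) along each path. They prove that, with the best path cover, the number of vertices processed is $m\log_4 m+O(m)$ in the worst case. Their method therefore takes $O(m\log m)$ time on sparse graphs, and no choice of paths removes the logarithm.

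To our knowledge this is still the best bound for the problem. Other fast algorithms concern a single chain of nested sets. Enjalbert-Courrech and Neuvial (2022) treat the sets of smallest $p$-values in linear time, and Durand (2025) treats arbitrary chains for bounds built from forest-structured reference families. Chen et al. (2026) reuse the cluster forest for a different task, threshold-free cluster enhancement.

In this paper we show that, once the $p$-values are sorted, all preparation can be done in linear time on a word RAM. Our starting point is that a range of $p$-values can affect the bound of a set only if the set has many $p$-values of about that size or larger. We keep a histogram of the relevant range only, and these many $p$-values pay for it. We also reduce the time of a query from the total size of the clusters returned to their number, when clusters are returned as array segments. Finally, we prove the sharp upper bound on the cost of path covers that Chen et al. (2022) observed numerically for $m\le 10^4$.

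Section 2 fixes notation and states the results we rely on. Section 3 presents the algorithm and the theorems, and Section 4 discusses their scope. The theorems are proved in the Appendix.

## 2 All-resolutions Inference

### 2.1 The ARI bound

Write $[n]=\{1,\dots,n\}$. Let $V=[m]$, with $m\geq 2$, index hypotheses with $p$-values $p_1\le\dots\le p_m$, and fix $\alpha\in(0,1)$. Let $h$ be the largest $i\in\{0,\dots,m\}$ such that $ip_{m-i+j}>j\alpha$ for every $j\in[i]$. Put $c(v)=\max\{1,\lceil hp_v/\alpha\rceil\}$. For non-empty $S\subseteq V$ define

$$
\delta(S,j)=|\{v\in S: c(v)\le j\}|-j+1,\qquad d(S)=\max_{j\ge1}\delta(S,j),\qquad q(S)=\frac{d(S)}{|S|}. \tag{1}
$$

If the Simes inequality holds for the true null hypotheses, then with probability at least $1-\alpha$ every $S$ has TDP at least $q(S)$ (Goeman et al., 2019). Our results concern the exact computation of (1) and need no probabilistic assumption.

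For $j>|S|$ we have $\delta(S,j)\le0\le\delta(S,1)$, so the maximum in (1) is attained at some $j\le|S|$. We may therefore replace $c(v)$ by $\min\{c(v),m+1\}$, and do so from now on. Note that $0\le d(S)\le|S|$, and that $d$ is non-decreasing under inclusion.

### 2.2 Existing algorithms and the model of computation

We use a word RAM with words of $\Omega(\log m)$ bits and constant-time arithmetic and bitwise operations. The $p$-values, $\alpha$ and the TDP thresholds are rationals whose numerators and denominators fit in $O(1)$ words. Space is counted in words and excludes the read-only input.

For sorted $p$-values, $h$ can be found in $O(m)$ time (Meijer et al., 2019), and hence so can all $c(v)$. We use three further deterministic results.

- **(T1)** (Gabow and Tarjan, 1985.) Let a rooted tree with $n$ nodes be given in advance, and start with each node in its own set. An operation either merges the set of a node with that of its parent, or returns the topmost node in the set of a given node. Any online sequence of $t$ operations takes $O(n+t)$ time and $O(n)$ space.
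- **(T2)** (Fredman and Willard, 1994.) A minimum spanning forest of a graph with $n$ vertices, $e$ edges and word-sized integer weights can be computed in $O(n+e)$ time and space.
- **(T3)** (Bender and Farach-Colton, 2000.) After $O(n)$ time and space spent on an array of $n$ numbers, the position of a minimum in any subarray can be found in $O(1)$ time.

## 3 A linear-time algorithm for adaptive thresholding

Let $G=(V,E)$ be an undirected graph. A *supra-threshold cluster* is the vertex set of a connected component of the subgraph induced by $\{v:p_v\le\theta\}$, for some $\theta$. Any two such clusters are nested or disjoint. We call the largest $p$-value in a cluster its *threshold*. Chen et al. (2022) introduced the following query.

**Query 1.** For a given $\gamma\in[0,1]$, report the inclusion-maximal members of the family of supra-threshold clusters $S$ with $q(S)\ge\gamma$.

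**Theorem 1.** *In the model of Section 2.2, let a graph $G$ and sorted $p$-values be given. In $O(m+|E|)$ time and $O(m)$ space, one can deterministically compute $d(S)$ for every supra-threshold cluster $S$ and build a data structure that answers Query 1 in $O(1+k)$ worst-case time, where $k$ is the number of clusters in the answer. Each cluster is returned as a segment of one fixed array of the vertices, together with its size, its threshold and its bound $q(S)$.*

Reading out the segments lists the voxels in constant time per voxel. The algorithm builds the cluster forest (Section 3.1), computes the bounds (Section 3.2) and prepares for queries (Sections 3.3 and 3.4). Section 3.5 returns to path covers.

### 3.1 Building the cluster forest

We use the forest of Chen et al. (2022, Section 3.1). Let $S_v$ be the vertex set of the component containing $v$ in the subgraph induced by $[v]$. In the forest $\mathcal F$, the parent of $u$ is the least $v>u$ with $S_u\subset S_v$, if there is one. The subtree $\mathcal F_v$ rooted at $v$ has vertex set $S_v$. The supra-threshold clusters are the sets $S_v$ for which $v$ is a root or has a parent with a strictly larger $p$-value. In a post-order listing of $\mathcal F$, the set $S_v$ is the segment of length $|S_v|$ that ends at $v$.

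Known techniques give $\mathcal F$ in linear time; compare the Cartesian trees of Demaine et al. (2014). Give the edge $\{u,v\}$ weight $\max\{u,v\}$, and let $M$ be a minimum spanning forest. For every $t$, the edges of weight at most $t$ connect the same pairs of vertices in $M$ as in $G$. Thus $M$ and $G$ have the same forest $\mathcal F$. To compute $M$ in $O(m+|E|)$ time and $O(m)$ space, read the edges in batches of $m$, and apply (T2) to each batch together with the spanning forest found so far.

Now root the trees of $M$ arbitrarily, bucket-sort its edges by weight, and merge their endpoints in that order using (T1). Store with each set its largest vertex. Just before merging along $\{u,v\}$, where $u<v$, make the largest vertex in the set of $u$ a child of $v$. This produces $\mathcal F$ in $O(m)$ further time.

### 3.2 Maintaining lower confidence bounds under unions

Each $S_v$ is the disjoint union of $\{v\}$ and the sets of the children of $v$. Hence fewer than $m$ unions, starting from singletons, produce every $S_v$. We solve the more general problem in which the unions are arbitrary and are not known in advance.

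**Theorem 2.** *Let $c\colon V\to[m+1]$ be arbitrary, and define $d$ by (1). Start from the partition of $V$ into singletons. On a word RAM, any online sequence of operations that replace two parts $A,B$ by $A\cup B$ and return $d(A\cup B)$ can be executed deterministically in $O(m)$ total time and space, including initialisation.*

The *scale* of a vertex $v$ is $\lceil\log_2c(v)\rceil$, an integer between $0$ and $R=\lceil\log_2(m+1)\rceil$. Let $n_r(S)$ be the number of vertices of scale $r$ in $S$. Call scale $r$ *dense* in $S$ if $n_r(S)>2^r/8$. The *level* $\rho(S)$ is the least positive integer $\rho$ such that no scale $r\ge\rho$ is dense in $S$. The level is non-decreasing under inclusion, and if $\rho(S)\ge2$, then scale $\rho(S)-1$ is dense in $S$. We will show that

$$
d(S)=\max_{1\le j\le 2^{\rho(S)}}\delta(S,j). \tag{2}
$$

Goeman et al. (2019) gave a cut-off of this kind that is common to all sets. The cut-off in (2) depends on the set.

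The values below the cut-off are kept in a *table*. A table of *capacity* $K$ has a histogram $H[1],\dots,H[K]$ and a counter $D$, all initially zero. It also has slots $0,\dots,K-1$, all initially free. Algorithm A inserts $w$ copies of a value $j\in[K]$. It is the classical greedy rule for unit jobs with deadlines, and for $w=1$ it is the update step of Meijer (2015) in different terms.

**Algorithm A.** Insert $w$ copies of $j$ into a table $T$.

```
function Insert(T, j, w)
    H[j] ← H[j] + w
    while w > 0 and the largest free slot i < j is not 0
        occupy slot i;  w ← w − 1
    D ← D + w
```

Put $L=\max\{2,\lfloor(\log_2m)/8\rfloor\}$. A part is *small* if it has fewer than $L$ vertices, and *large* otherwise.

- A small part $S$ stores a linked list of its vertices and its *type*, the multiset of values $\min\{c(v),L\}$ for $v\in S$. Types are handled by precomputed look-up, in the manner of Arlazarov et al. (1970) and Gabow and Tarjan (1985).
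- A large part $S$ stores one linked list of vertices per scale, the counts $n_r(S)$, and its level. It also has a table of capacity $2^{\rho(S)}$ that contains exactly the values $c(v)\le2^{\rho(S)}$ of its vertices, with multiplicity.

Every part also stores its size. Algorithm B performs a union.

**Algorithm B.** Merge two parts and return the bound of their union $S=A\cup B$.

```
function Union(A, B)
    if |A| + |B| < L
        concatenate the two vertex lists
        look up the type of S and d(S);  return d(S)
    compute the counts n_r(S) and the level ρ = ρ(S)
    if one of the parts, say A, is large and has level ρ
        T ← the table of A;  Pour(B, T, ρ)
    else
        T ← a new table of capacity 2^ρ;  Pour(A, T, ρ);  Pour(B, T, ρ)
    combine the vertex lists into one list per scale
    make T the table of S;  return the counter D of T

function Pour(X, T, ρ)
    if X is small
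        for all v in X with c(v) ≤ 2^ρ:  Insert(T, c(v), 1)
    else
        let H_X be the histogram in the table of X
        for j = 1 to 2^ρ(X):  Insert(T, j, H_X[j])
        for r = ρ(X) + 1 to min(ρ, R)
            for all v in X of scale r:  Insert(T, c(v), 1)
        discard the table of X
```

A vertex is inserted individually at most once. After that it moves only as part of a histogram. The proof shows that the capacities of all tables ever created sum to at most $17m$.

### 3.3 Searching a chain of clusters in constant time

A query will have to locate $\gamma$ among the TDP bounds of a chain of nested clusters. Binary search would take logarithmic time. We can do better because the bounds are slopes of lattice points on a monotone path.

**Theorem 3.** *Let $1\le s_1<\dots<s_n\le m$ and $0\le d_1\le\dots\le d_n$ be integers such that the fractions $q_i=d_i/s_i$ satisfy $1\ge q_1>\dots>q_n$. In the model of Section 2.2, after $O(s_n-s_1+1)$ time and space, the largest $i$ with $q_i\ge\gamma$ can be found in $O(1)$ worst-case time for any $\gamma\le q_1$.*

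The proof cuts the range of the $q_i$ into a linear number of cells, so that the points $(s_i,d_i)$ belonging to one cell are collinear. It uses the classical fact that a non-degenerate lattice triangle has area at least $1/2$. Within a cell, the search reduces to intersecting two lines.

### 3.4 Reporting the maximal clusters

Following Chen et al. (2022), we discard the clusters that occur in no answer. Call a supra-threshold cluster $S$ *admissible* if $q(S)>q(S')$ for every supra-threshold cluster $S'\supsetneq S$. The admissible clusters form a forest under inclusion, and in this subsection "parent" and "child" refer to that forest. Let $\bar q(S)$ be the value of $q$ at the parent of $S$, or $-1$ if $S$ has no parent.

Call an admissible cluster *major* if it has more than $\sqrt m$ vertices, and *minor* otherwise. Link a major cluster to its parent whenever it is that parent's only major child. The links partition the admissible clusters into *chains*, each minor cluster forming a chain of its own. For a chain $P$ with members $X_1\subset\dots\subset X_n$, put

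$$
\mathrm{lo}(P)=\bar q(X_n),\qquad \mathrm{hi}(P)=q(X_1).
$$

We sort the chains by decreasing $\mathrm{hi}$, apply (T3) to their $\mathrm{lo}$ values, and apply Theorem 3 to each chain. A query then has three steps.

1. Find the prefix of the sorted list on which $\mathrm{hi}(P)\ge\gamma$.
2. In that prefix, find all chains with $\mathrm{lo}(P)<\gamma$.
3. From each of these chains, report the largest member $X$ with $q(X)\ge\gamma$.

Step 1 can be done in constant time because minor clusters have well-separated bounds, while major clusters form only $O(\sqrt m)$ chains. Step 2 uses the range-minimum reporting technique of Muthukrishnan (2002).

### 3.5 Bounding the cost of path covers sharply

A *path cover* of a rooted forest $\mathcal F$ is a set of downward paths whose union contains all vertices. Its cost is the sum of $|\mathcal F_v|$ over the starting vertices $v$ of its paths. Let $\sigma(\mathcal F)$ be the least cost of a path cover, and let $\sigma(m)$ be the maximum of $\sigma(\mathcal F)$ over forests with $m$ vertices.

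Chen et al. (2022, Theorem 3) proved that $\sigma(m)=m\log_4m+O(m)$. In a remark at the end of that proof, they suggested the following inequality and gave trees that attain it.

**Theorem 4.** *For every integer $m\ge1$,*

$$
\sigma(m)\le(m+1)\log_4(m+1)+\bigl(\tfrac56-\log_43\bigr)(m+1),
$$

*with equality if and only if $m=3\cdot2^i-1$ for an integer $i\ge1$.*

## 4 Discussion

For sorted $p$-values, Theorem 1 makes the preparation linear in the size of the input and each query linear in the number of clusters reported. Unsorted $p$-values need one sort first. If they are multiples of $1/N$ with $N$ polynomial in $m$, radix sort does this in $O(m)$ time.

In general the sort cannot be avoided by a structure with the query guarantee of Theorem 1. Take a star whose centre has $p$-value $0$ and whose leaves carry $m-1$ distinct numbers in $(\alpha,1]$. Then $h=m-1$ and every leaf has $c(v)\ge m$, so $d(S)=1$ for every supra-threshold cluster $S$. The query $\gamma=1/(i+1)$ returns one cluster, whose threshold is the $i$-th smallest of the numbers. Hence $m-1$ constant-time queries sort them.

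The proofs use only the form of (1). They apply to any bound $\max_j\bigl(|\{v\in S:p_v\le t_j\}|-j+1\bigr)$ with at most $m$ given non-decreasing thresholds $t_j$. Take $c(v)$ to be the least $j$ with $p_v\le t_j$, or $m+1$ if there is none. This covers the threshold-based bounds of Blanchard et al. (2020), Blain et al. (2022) and Andreella et al. (2023), once their thresholds have been calibrated. Since Theorem 2 is online, it also allows region-merging procedures in which the bounds found so far decide the next merge.

Our results are worst-case guarantees, and we have not implemented the algorithm. The fMRI forests studied by Chen et al. (2022) are dominated by one long path, on which their method is already fast. We claim no practical speed-up on such data.

## Appendix

### Proof of Theorem 1

We use Theorems 2 and 3, which are proved independently below. Section 3.1 gives $\mathcal F$ and its post-order array in $O(m+|E|)$ time and $O(m)$ space. For $v=1,\dots,m$, merge $\{v\}$ with the sets $S_u$ of its children $u$. By Theorem 2 this yields every $d(S_v)$ in $O(m)$ time. A top-down traversal that carries the largest bound among the supra-threshold ancestors finds the admissible clusters and their parents. One more traversal finds the chains.

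*Correctness of the query.* A cluster $S$ in the answer satisfies $q(S)\ge\gamma>q(S')$ for all supra-threshold clusters $S'\supsetneq S$, so it is admissible.

Let $S$ be admissible, and suppose it has a strict supra-threshold superset. Among the strict supersets that maximise $q$, the largest is admissible. Among the admissible strict supersets, the parent has the largest $q$. So $\bar q(S)$ is the maximum of $q$ over all strict supra-threshold supersets of $S$. It follows that an admissible $S$ is in the answer exactly when

$$
\bar q(S)<\gamma\le q(S).
$$

For a chain $P$, the intervals $(\bar q(X_i),q(X_i)]$ partition $(\mathrm{lo}(P),\mathrm{hi}(P)]$. Thus $P$ contributes to the answer exactly when $\mathrm{lo}(P)<\gamma\le\mathrm{hi}(P)$, and it then contributes the single cluster chosen in Step 3.

*Step 1.* Distinct fractions with denominators at most $m$ differ by at least $m^{-2}$. So we can sort the chains in $O(m)$ time by radix sort on the integers $\lfloor m^2\,\mathrm{hi}(P)\rfloor$.

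The major clusters without a major child are pairwise disjoint, so there are fewer than $\sqrt m$ of them. They are the leaves of the forest of major clusters, which therefore also has fewer than $\sqrt m$ nodes with two or more children. The smallest member of a major chain is of one of these two kinds. Hence there are fewer than $2g$ major chains, where $g=\lceil\sqrt m\rceil$.

Build a search tree of intervals, starting with $[0,1)$ and $[1,2)$ at depth $0$. Whenever an interval contains two distinct $\mathrm{hi}$ values, split it into $g$ equal half-open subintervals. An interval at depth $4$ has length at most $m^{-2}$ and is never split. An interval at depth $2$ or $3$ has length at most $1/m$, whereas distinct bounds of minor clusters differ by at least $1/m$. So such an interval is split only if it contains the $\mathrm{hi}$ value of a major chain.

At most $2+2g+2\cdot2g$ intervals are therefore split, and the search tree has $O(g^2)=O(m)$ nodes. It is built in $O(m)$ time with one pass through the sorted list per depth. Each leaf stores the number of chains whose $\mathrm{hi}$ value lies to its right. It also stores the one distinct $\mathrm{hi}$ value it contains, if any, with its multiplicity. A constant number of floor operations finds the leaf containing $\gamma$, and one comparison then gives the length of the prefix.

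*Step 2.* Find a minimum of $\mathrm{lo}$ in the prefix by (T3). If it is at least $\gamma$, stop. Otherwise report its chain and recurse on the two sides of it. Only a call that reports a chain makes further calls, so there are at most $2k+1$ calls.

*Step 3.* Theorem 3 applies to each chain with $s_i=|X_i|$ and $d_i=d(X_i)$. It takes $O(|X_n\setminus X_1|+1)$ time and space to prepare, and $O(1)$ time per search.

If $v\in X_{i+1}\setminus X_i$, then $X_{i+1}$ is the smallest major cluster containing $v$, because $X_i$ is its only major child. So $v$ determines the chain, and the sets $X_n\setminus X_1$ of different chains are disjoint. There are at most $m$ chains, so preparing all of them takes $O(m)$ time and space. The three steps of a query take $O(1+k)$ time together. ∎

### Proof of Theorem 2

*Equation (2).* Let $j>2^{\rho(S)}$, and choose $r$ with $2^{r-1}<j\le2^r$. Then $r-1\ge\rho(S)\ge1$, so neither scale $r-1$ nor scale $r$ is dense in $S$. Every vertex with $2^{r-2}<c(v)\le j$ has one of these two scales. Hence

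$$
\delta(S,j)-\delta(S,2^{r-2})\le n_{r-1}(S)+n_r(S)-(j-2^{r-2})<\tfrac3{16}2^r-\tfrac14 2^r<0.
$$

So $j$ does not maximise $\delta(S,\cdot)$, which proves (2).

*Tables.* We claim that after any sequence of insertions,

$$
D=\max_{j\in[K]}\bigl(H[1]+\dots+H[j]-j+1\bigr). \tag{3}
$$

Each inserted copy either occupies a positive slot or is counted in $D$. Copies with value at most $j$ can occupy only the slots $1,\dots,j-1$. This gives "$\ge$" in (3).

For the converse, let $j$ be the least positive free slot, or $j=K$ if there is none. If a copy with value greater than $j$ was inserted, then $j<K$ and slot $j$ was free at the time. That copy therefore took a slot numbered at least $j$. So the $j-1$ occupants of the slots $1,\dots,j-1$, and the $D$ copies without a slot, all have value at most $j$. This gives "$\le$".

To implement the slots, apply (T1) to the path $0,1,\dots,K-1$ rooted at $0$. Occupying slot $i$ merges its set with that of $i-1$. The largest free slot below $j$ is then the topmost node in the set of $j-1$. Each slot is occupied at most once. Thus a table that receives $t$ calls of Insert costs $O(K+t)$ time over its lifetime, whatever the multiplicities, and uses $O(K)$ space.

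*Small parts.* Encode a type by writing, for $j=1,\dots,L$, one 1 for each copy of $j$, followed by a 0. Pad the result with zeros to $2L$ bits. The type of a small part $S$ determines $d(S)$, since only $j\le|S|<L$ matters in (1).

For every pair of types whose sizes sum to less than $L$, precompute the type and the bound of the union. This takes $O(2^{4L}L)=O(m)$ time and space. The code of a singleton is obtained by one shift. A union with a small result now takes $O(1)$ time.

*Correctness for large parts.* The level $\rho$ of $S=A\cup B$ is at least that of either part. By induction on the unions, Pour$(X,T,\rho)$ inserts exactly the values $c(v)\le2^\rho$ with $v\in X$. Indeed, for large $X$ the values up to $2^{\rho(X)}$ come from its histogram, and the others come from its lists. A reused table already contains the required values of its own part. So the table of $S$ has the stated contents, and (2) and (3) give $D=d(S)$.

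*Total capacity.* Every large part has level at least $1$. So a table of capacity $2$ is created only when two small parts form a large one. The large parts formed in this way are pairwise disjoint, so there are at most $m/L$ of them. Their tables of capacity $2$ have total capacity at most $2m/L\le m$.

Fix $\rho\ge2$, and consider the parts at whose formation a table of capacity $2^\rho$ is created. We claim that they are pairwise disjoint. Otherwise one of them, $S$, is contained in one of the two parts that are later merged to form another, $S'$. That part is large, and by monotonicity its level is $\rho$. Algorithm B would then have reused a table for $S'$, a contradiction.

Scale $\rho-1$ is dense in each of these disjoint parts, so each contains more than $2^\rho/16$ vertices of that scale. Their tables therefore have total capacity at most $16\,n_{\rho-1}(V)$. Summing over $\rho$, the total capacity of all tables is at most

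$$
m+16\sum_{\rho\ge2}n_{\rho-1}(V)\le17m. \tag{4}
$$

*Cost of the tables.* A table is poured at most once, since it is then discarded. By (4), histograms cause at most $17m$ calls of Insert. Once a vertex has been inserted individually, its value stays in the table of its part, because levels never decrease. So there are at most $m$ individual calls. All tables together cost $O(m)$ time and space.

*Cost of lists, counts and levels.* There are three kinds of union with a large result.

1. *Both parts are small.* Creating the lists and counts, scanning the vertices and finding the level takes $O(R+L)$ time. This happens at most $m/L$ times.
2. *Both parts are large.* Adding the counts, finding the level, stepping through the scales in Pour and concatenating the lists takes $O(R)$ time. Such a union lowers the number of large parts by one, and only the first kind raises it. So this also happens at most $m/L$ times.
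3. *One part, $A$, is large and the other, $B$, is small.* We update the lists and counts of $A$ in place. Only the scales of vertices in $B$ can become dense, so this update and finding the level take $O(|B|)$ time. Each vertex passes from a small part to a large part at most once. The scales of $A$ are stepped through only when a new table is created, and its capacity exceeds the number of steps.

Since $R=O(L)$, these costs sum to $O(m)$, using (4) for the third kind. The total memory allocated is also $O(m)$. ∎

### Proof of Theorem 3

Put $W=s_n-s_1$, so that $n\le W+1$. For every integer $x\in[s_1,s_n]$, store the largest index $i$ with $s_i\le x$ in an array $I$. If $\gamma\le q_n$, the answer is $n$, so assume $q_n<\gamma\le q_1$.

*The cells.* Since $d_1\le d_n$ and $d_1\le s_1$,

$$
q_1-q_n\le\frac{d_1}{s_1}-\frac{d_1}{s_n}\le\frac{W}{s_n}.
$$

Hence at most $W+1$ of the *buckets* $[t/s_n,(t+1)/s_n)$, $t\in\mathbb Z$, meet $[q_n,q_1]$. The *span* of such a bucket is the difference between the largest and the smallest $s_i$ with $q_i$ in the bucket, or $0$ if there is no such $i$. Different buckets hold disjoint ranges of consecutive indices, so the spans sum to at most $W$.

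Cut each bucket of span $w$ into $w+1$ equal half-open *cells*. There are at most $2W+1$ cells, and two floor operations locate the cell containing a given number. Each cell stores the number $e$ of values $q_i$ to its right, and the number $f$ of values $q_i$ in it or to its right. The indices belonging to the cell are then $e+1,\dots,f$. All of this takes $O(W+1)$ time and space.

*Collinearity.* Let $[\beta,\beta+\eta)$ be a cell in a bucket of span $w$, so that $\eta=1/((w+1)s_n)$. Every index $i$ of the cell satisfies

$$
0\le d_i-\beta s_i<\eta s_i\le\frac1{w+1}.
$$

The area-preserving shear $(s,d)\mapsto(s,d-\beta s)$ thus maps the points $(s_i,d_i)$ of the cell into a rectangle of width $w$ and height $1/(w+1)$. Any three of them span a triangle of area at most $w/(2w+2)<1/2$. Twice the area of a lattice triangle is an integer, so this area is zero. The points of the cell are therefore collinear.

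*The search.* Locate the cell of $\gamma$. If $e=f$ or $\gamma>q_{e+1}$, the answer is $e$. Otherwise, if $\gamma\le q_f$, the answer is $f$.

In the remaining case, put $a=e+1$, so that $q_f<\gamma\le q_a$. On the line through the points of the cell, $d-\gamma s$ is an affine function of $s$. It has the value $y_a=d_a-\gamma s_a\ge0$ at $s_a$ and the value $y_f=d_f-\gamma s_f<0$ at $s_f$. It is therefore decreasing, and it vanishes at

$$
x=s_a+(s_f-s_a)\frac{y_a}{y_a-y_f}\in[s_a,s_f).
$$

For $a\le i\le f$ we have $q_i\ge\gamma$ exactly when $s_i\le x$. So the answer is $I[\lfloor x\rfloor]$. The search uses a constant number of operations on numbers of $O(1)$ words. ∎

### Proof of Theorem 4

By Theorem 2 of Chen et al. (2022), an optimal path cover is obtained by joining each non-leaf to one child with a largest subtree. For a tree $\mathcal F$ whose root has subtrees $\mathcal F^1,\dots,\mathcal F^r$, in order of non-increasing size, this gives

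$$
\sigma(\mathcal F)=\sum_{i=1}^r\sigma(\mathcal F^i)+|\mathcal F|-|\mathcal F^1|. \tag{5}
$$

As they also observe, the maximum $\sigma(m)$ is attained by a tree. Indeed, we may hang one tree of a forest below the last vertex of the root path of another, and join the two root paths. The resulting cover has the same cost and is still of the optimal form.

Put $t(1)=0$ and $t(n)=\sigma(n-1)$ for $n\ge2$, and let

$$
\varphi(x)=x\log_4(x/3)+\tfrac56x.
$$

The inequality to be proved is $t(n)\le\varphi(n)$.

*Two recurrences.* Take an extremal tree with $n-1$ vertices. Suppose first that its root has at most two children. Write their subtree sizes as $a-1\ge b-1$, with size $0$ for a missing child. Then (5) gives

$$
t(n)\le t(a)+t(b)+b,\qquad a+b=n,\quad a\ge b\ge1. \tag{6}
$$

Suppose instead that the root has at least three children. Remove a smallest of their subtrees, of size $b-1$. The remaining tree has size $a-1\ge1+2(b-1)$, and (5) gives

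$$
t(n)\le t(a)+t(b)+b-1,\qquad a+b-1=n,\quad a\ge2b,\quad b\ge2. \tag{7}
$$

*Small cases.* Maximising over the pairs allowed in (6) and (7) gives the following bounds.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $t(n)$ is at most | 0 | 1 | 2 | 4 | 6 | 8 |
| $\varphi(n)$ is at least | 0.04 | 1.08 | 2.5 | 4.16 | 6.009 | 8 |

*Induction.* Let $n\ge7$, and assume the inequality for all smaller arguments. In case (6), put $x=a/b\ge1$. Since $(1+1/x)^x\ge2$ and $1+x\ge2$,

$$
\varphi(a+b)-\varphi(a)-\varphi(b)=b\bigl(x\log_4(1+1/x)+\log_4(1+x)\bigr)\ge b.
$$

Hence $t(n)\le\varphi(n)$.

In case (7), it suffices to show that

$$
\varphi(a+b-1)-\varphi(a)\ge t(b)+b-1. \tag{8}
$$

The left side increases with $a$, because $\varphi$ is convex. So we need only check the least possible $a$. This is $a=6$ for $b=2$, since $n\ge7$, and $a=2b$ for $b\ge3$. The cases $b\le5$ are as follows.

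| $(a,b)$ | $(6,2)$ | $(6,3)$ | $(8,4)$ | $(10,5)$ |
|---|---|---|---|---|
| left side of (8) is at least | 2.11 | 4.32 | 7.14 | 10.20 |
| right side of (8) is at most | 2 | 4 | 7 | 10 |

For $b\ge6$, use $t(b)\le\varphi(b)$ and consider

$$
\psi(b)=\varphi(3b-1)-\varphi(2b)-\varphi(b)-b+1.
$$

We have $\psi(6)=\varphi(17)-35>0.43$. For real $b\ge6$ we have $\psi'(b)=\log_4\bigl((3-1/b)^3/16\bigr)>0$. So (8) holds, and the induction is complete.

*Equality.* If $\varphi(n)$ is an integer, then $\log_4(n/3)$ is rational. By unique factorisation, $n=3\cdot2^i$ for an integer $i\ge0$. The case $i=0$ is excluded by $\varphi(3)=5/2$.

For $i\ge1$, the trees of Chen et al. (2022) attain the bound. A root with four leaves has $\sigma=8=\varphi(6)$. If a tree with $n-1$ vertices has $\sigma=\varphi(n)$, then by (5) two copies of it below a new root have $\sigma=2\varphi(n)+n=\varphi(2n)$. ∎
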